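\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\fhat}{\widehat{f}}

\title{Learning Multidimensional Log-Concave Mixtures\\ at the Minimax Rate in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust density estimation for mixtures of $k$ log-concave distributions on $\R^d$, where $d\ge2$ is fixed. This family contains every $k$-histogram with convex cells, whatever their orientation. Let $f$ be any density, and let $\OPT$ be its $L_1$-distance to the family. Given $n$ samples from $f$, our algorithm runs in time $n\cdot\mathrm{poly}(k,\log n)$ and returns a piecewise linear density at $L_1$-distance at most
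$6\cdot\OPT+n^{-2/(d+4)}\cdot\mathrm{poly}(k,\log n)$
from $f$. Nothing is assumed about the weights, scales, smoothness or separation of the components. For fixed $k$, both the rate and the running time are optimal up to logarithmic factors. To our knowledge, such a guarantee was previously available only for $d=1$, even for a single log-concave density.
\end{abstract}

\section{Introduction}

In \emph{density estimation}, one observes independent draws from an unknown distribution and must produce a density close to it. No finite sample suffices for arbitrary targets, so one fixes a structured family and competes with its best member (see~\cite{DL01} for background). We would like an estimator to have three properties at once:
\begin{itemize}
\item \emph{Statistical efficiency:} its error decays at the minimax rate of the family.
\item \emph{Computational efficiency:} it takes little more time than reading the sample.
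\item \emph{Robustness:} if the target lies outside the family, the error grows only by a constant multiple of the distance to the family.
\end{itemize}

On the real line, all three can be achieved for the standard shape-constrained families and their mixtures. The method is to approximate by piecewise polynomials and to find the breakpoints greedily~\cite{CDSS14,ADLS17}. Diakonikolas, Li and Schmidt~\cite{DLS18} took up the same program in fixed dimension, for histograms with axis-parallel cells. Most multivariate families, however, have no preferred axes, and their densities may jump across curved surfaces. An algorithm for them has to find the orientation of its cells as well as their position.

\subsection{Our Results: Learning Multivariate Log-Concave Mixtures}

A density is \emph{log-concave} if it equals $e^{-\varphi}$ for a convex $\varphi:\R^d\to\R\cup\{\infty\}$. Gaussians and uniform distributions on convex bodies are examples. Log-concavity is one of the most studied multivariate shape constraints~\cite{CSS10,KS16,DKS17,KDR19,ADSSV19}. Passing to mixtures allows several modes, and it includes all histograms with convex cells.

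The statistical side of the problem is understood. Improving on~\cite{DKS17}, Kur, Dagan and Rakhlin~\cite{KDR19} showed that the minimax $\ell_1$-error for one log-concave density is $n^{-2/(d+4)}$, up to logarithmic factors. On the computational side, the maximum likelihood estimator (MLE) can be approximated in polynomial time~\cite{ADSSV19}. But the known algorithms for it are far from linear time, a single outlier can ruin it, and for mixtures the likelihood is unbounded. Moreover, its Hellinger guarantee implies only an $\ell_1$-rate of about $n^{-1/(d+1)}$, which is weaker when $d\ge3$. This leads to the question:
\begin{center}
\emph{Can log-concave densities on $\R^d$, and their mixtures, be learned\\ robustly and at the minimax rate in nearly linear time?}
\end{center}
We show that they can, in every fixed dimension.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]
Fix $d\ge2$, and let $f$ be any density on $\R^d$. There is an algorithm that uses
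$\mathrm{poly}(k,\log(1/\eps))\cdot\eps^{-(d+4)/2}$
samples and time, and with high probability outputs a density $h$ with $\|h-f\|_1\le6\cdot\OPT_k+\eps$. Here $\OPT_k$ is the $\ell_1$-distance from $f$ to the mixtures of $k$ log-concave densities.
\end{theorem}

We add three remarks. First, by~\cite{KDR19} the exponent $(d+4)/2$ cannot be lowered, even for $k=1$, $\OPT_k=0$ and unlimited computation. Second, the factor $6$ depends on neither $d$ nor $k$, and the algorithm is not told $\OPT_k$. Third, the degree of the polynomial depends on $d$ and is large. We therefore claim near-optimality only when $k$ is constant or polylogarithmic. The hypothesis is not itself a log-concave mixture, and smaller families, such as axis-parallel histograms, admit faster rates.

\subsection{Our Techniques and Comparison to Prior Work}

Where a log-concave density is regular, linear fits on a uniform mesh of width $\tau=n^{-1/(d+4)}$ attain the optimal error $\tau^2$. Near the edge of its effective support, one needs thin cells parallel to that edge. Trying all orientations everywhere is too slow.

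A natural remedy is to locate the edges coarsely and then zoom in. For mixtures this fails, because edges can cancel. Take the uniform density on a cube, empty a very thin oblique slab, and double the density on the adjacent slab. The result is a mixture of three log-concave densities, yet at coarse resolution it looks uniform. Our algorithm overcomes this with two ideas.

The first is that \emph{measuring the error is much cheaper than correcting it}. To measure the total error of the mesh estimator, it is enough to inspect about $\tau^{-2}$ random mesh cells. In so few cells we can afford to try every way of cutting a cell into parallel slices. We cannot afford to try pairs of directions, so we have to prove that one direction at a time is enough. This rests on a geometric lemma (Lemma~\ref{lem:plates}). Given $k$ convex bodies, all points of the unit cube, apart from a volume of $\mathrm{poly}(k)\rho^2$, lie in a $\rho\times\dots\times\rho\times\rho^2$ plate that meets none of their boundaries. The outcome is a \emph{score} for each simplex that detects hidden errors too.

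The second idea is a \emph{greedy splitting recursion that contracts}. Guided by the scores, we cover the troublesome part of a simplex by about $r^{-d}$ simplices of total relative mass about $r^2$, and we recurse on each in its own affine coordinates. A simplex of mass $p$ should contribute error $p^{(d+2)/(d+4)}n^{-2/(d+4)}$. One step multiplies the sum of these contributions by about $r^{4/(d+4)}$. Hence $r=1/\mathrm{poly}(k,\log n)$ absorbs all logarithmic losses, and they do not compound.

The closest earlier works are~\cite{ADLS17}, which treats log-concave mixtures for $d=1$ (see~\cite{CL26} for univariate results in Hellinger distance), and~\cite{DLS18}. From the latter we borrow the plan of splitting top-down according to an empirical error measure, with more pieces than the optimum uses. Our error measure, our splits and the analysis are different. Plates whose thickness is the square of their width are classical in convex geometry~\cite{Bro76,BL88} and in harmonic analysis~\cite{CD04}. Wedgelets and platelets~\cite{Don99,WN07} fit oblique cuts in planar cells by exhaustive search. For the related problem of convex regression, Kur and Putterman~\cite{KP22} use affine fits on simplices to reach the minimax rate in time $n^{O(d)}$.

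\section{Preliminaries}

The dimension $d\ge2$ is fixed. Constants $C,c$ and those in $O(\cdot)$ depend only on $d$, and logarithms are to base $2$. We put
\[
\Lambda=k\log n,\qquad \kappa=\frac{2}{d+4},\qquad \Ot(x)=\Lambda^{O(1)}x .
\]
For a function $g$ and a set $A$, we write $g(A)=\int_Ag$ and $\|g\|_{1,A}=\int_A|g|$. A \emph{dyadic} number is one of $1,\frac12,\frac14,\dots$. For a parallelepiped $P$, the set $tP$ is its dilate by $t$ about its center. Partitions and disjointness are understood up to null sets. Under an affine change of coordinates, densities are rescaled so that masses are preserved. Running times count arithmetic operations on real numbers.

\subsection{Log-Concave Mixtures and Problem Definition}

\paragraph{Problem Statement}
We receive $k$ and $n$ independent samples from a density $f$ on $\R^d$. We must output a density $h$ whose error $\|h-f\|_1$ is not much larger than
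\[
\OPT_k=\inf\{\|f-g\|_1:\ g\text{ is a mixture of at most $k$ log-concave densities}\}.
\]

A density is \emph{isotropic} if it has mean zero and identity covariance. We use one standard bound.

\begin{fact}[\cite{KS16}, Theorem 2]\label{fact:env}
Every isotropic, upper semicontinuous, log-concave density $g$ on $\R^d$ satisfies $g(x)\le Ce^{-c\|x\|_2}$.
\end{fact}

In particular, the set $\{g<e^{-L}\sup g\}$ has mass at most $\int C\min(e^{-L},e^{-c\|x\|_2})\,dx=O(e^{-L/2})$. By affine invariance, the same bound holds without isotropy. Fix $L=\Theta(\log n)$ so that it is at most $1/n$. Take a mixture within $\OPT_k+1/n$ of $f$, and delete this set from each component. We obtain a function $f^*=\sum_{i\le k}f_i$ in which each $f_i$ is supported on a convex body $K_i$, and $-\log f_i$ is convex with oscillation at most $L$ on $K_i$. We define the \emph{noise} in a set $A$ as
\[
\eta(A)=\|f-f^*\|_{1,A},\qquad\text{so that}\qquad \eta(\R^d)\le\OPT_k+2/n .
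\]

\subsection{Simplices and Meshes}

The \emph{standard coordinates} of a simplex $\sigma$ identify it affinely with $\{1\ge x_1\ge\dots\ge x_d\ge0\}$. The coordinate vectors are then edges of $\sigma$. For dyadic $\tau$, the \emph{$\tau$-mesh} of $\sigma$ is its Freudenthal subdivision into $\tau^{-d}$ simplices of equal volume. Each of these lies in one cube of the grid of side $\tau$.

An affine function $a$ on a simplex $Q$ satisfies $\sup_Q|a|=O(\|a\|_{1,Q}/\vol(Q))$, and it varies by $O(\tau\sup_Q|a|)$ on a cell of the $\tau$-mesh. So there is a constant $\tau_0$ for which the cells $E$ of the $\tau_0$-mesh, which we call the \emph{parts} of $Q$, satisfy
\begin{equation}\label{eq:parts}
\sum_E|a(E)|\ge\tfrac{15}{16}\|a\|_{1,Q},\qquad\text{and hence}\qquad
\int_Qa_+\le\sum_E(a(E))_++\tfrac1{32}\|a\|_{1,Q}.
\end{equation}

\begin{fact}[see \cite{Mat02}, Section 6.5]\label{fact:tri}
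The arrangement of $m\ge1$ hyperplanes inside a simplex can be triangulated into $O(m^d)$ simplices, without new vertices, in time polynomial in $m$.
\end{fact}

\subsection{VC Theory}

For dyadic $\rho\ge1/n$, let $\fhat_\rho$ be the empirical measure of the first $\lceil\rho n\rceil$ samples. Let $\fhat=\fhat_1$ and $N(A)=n\fhat(A)$. Let $\mathcal C$ be the class of intersections of at most $4d$ halfspaces. It has VC dimension $O(1)$, so the relative VC inequality and a union bound over $\rho$ give the following.

\begin{fact}[see \cite{BBL05}, Theorem 5.1]\label{fact:vc}
Let $\alpha=C\log n/n$ and $\dev_\rho(x)=\sqrt{\alpha x/\rho}+\alpha/\rho$. With probability at least $1-1/(2n)$,
\begin{equation}\label{eq:vc}
|\fhat_\rho(E)-f(E)|\le\dev_\rho(f(E))\qquad\text{for all $\rho$ and all }E\in\mathcal C .
\end{equation}
\end{fact}

We condition on~\eqref{eq:vc} from now on. It implies $f(E)\le2\fhat(E)+3\alpha$ and $\fhat_\rho(E)\le2f(E)+2\alpha/\rho$. When we subdivide a set, a sample on a common boundary is given to just one of the cells. Almost surely no hyperplane contains more than $d$ samples. So this convention changes the count of a set in $\mathcal C$ by $O(1)$, which we absorb into $\alpha$.

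\section{Learning Log-Concave Mixtures in $\ell_1$-Distance}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there are a constant $C_d$ and an algorithm with the following guarantee. Given $k\ge1$ and $n\ge4$ samples from any density $f$ on $\R^d$, the algorithm runs in time $n(k\log n)^{C_d}$. With probability at least $1-1/n$, it outputs a piecewise linear density $h$ such that
\[
\|h-f\|_1\le6\cdot\OPT_k+(k\log n)^{C_d}\,n^{-2/(d+4)} .
\]
\end{theorem}

The bound is trivial if its last term is at least $2$. We may therefore assume that $n$ exceeds any given constant and any given constant power of $\Lambda$. The algorithm has parameters $1/r,G,M,N_0$, all of size $\Lambda^{O(1)}$, which we fix in Section~\ref{sec:split}.

\subsection{Fitting and Scoring a Simplex}

Let $\sigma$ be a simplex, and write $N=N(\sigma)$ and $p=N/n$. The error we can afford on $\sigma$, up to a factor $\Lambda^{O(1)}$, is
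\[
\psi(\sigma)=(N+1)^{1-\kappa}/n .
\]
If $N=0$, the estimate $h_\sigma$ and both scores defined below are zero. Otherwise, let $\tau$ be the largest dyadic number not exceeding $N^{-1/(d+4)}$. The letter $Q$ denotes a cell of the $\tau$-mesh of $\sigma$. By the choice of $\tau$ and Cauchy--Schwarz,
\begin{equation}\label{eq:psi}
p\tau^2=\Theta(\psi(\sigma)),\qquad \alpha=\Ot(p\tau^{d+4}),\qquad \sum_Q\dev_1(f(Q))=\Ot(\psi(\sigma)).
\end{equation}

\paragraph{Fitting}
On each $Q$, consider the nonnegative affine functions $a$ with $a(Q)=\fhat(Q)$. Let $h_\sigma$ be one that minimizes $\sum_E|a(E)-\fhat(E)|$, where $E$ runs over the parts of $Q$. This is a linear program of constant size.

\begin{lemma}\label{lem:fit}
For every affine $a\ge0$ on $Q$, we have $\|h_\sigma-a\|_{1,Q}\le4\|f-a\|_{1,Q}+O(\dev_1(f(Q)))$.
\end{lemma}
\begin{proof}
Let $\delta=\sum_E|a(E)-\fhat(E)|$. By~\eqref{eq:vc}, $\delta\le\|f-a\|_{1,Q}+O(\dev_1(f(Q)))$. Rescale $a$ to have mass $\fhat(Q)$, or replace it by a constant if $a=0$. This moves it by at most $\delta$ in $\ell_1$, so the optimum of the program is at most $2\delta$. Thus $\sum_E|h_\sigma(E)-a(E)|\le3\delta$, and~\eqref{eq:parts} completes the proof.
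\end{proof}

\paragraph{Scoring}
We work in the standard coordinates of $\sigma$. A cell $Q$ is \emph{heavy} if $\fhat(Q)>Mp\tau^d$, and \emph{light} otherwise.

\begin{definition}
For dyadic $\rho$, a \emph{$\rho$-direction} with axis $j$ is a linear form $u(x)=x_j+\sum_{l\ne j}v_lx_l$ with all $v_l\in\rho\Z\cap[-1,1]$. For $\rho\ge\tau$, the \emph{$(\rho,u)$-slices} of $Q$ are the sets $Q\cap\{t\tau\rho\le u\le(t+1)\tau\rho\}$, $t\in\Z$, that have positive volume.
\end{definition}

There are $O(\rho^{1-d})$ directions, and each cuts $Q$ into $O(1/\rho)$ slices. Triangulate every slice into $O(1)$ simplices, and call the parts of these simplices the \emph{$(\rho,u)$-probes} of $Q$. For such a probe $E$, define
\[
s(E)=\big(h_\sigma(E)-\fhat_\rho(E)-\dev_\rho(h_\sigma(E))\big)_+ .
\]
Thinner slices come in more directions, and we compensate by testing them on fewer samples. We claim that
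\begin{equation}\label{eq:probe}
s(E)\le\big(h_\sigma(E)-f(E)\big)_+\le s(E)+2\,\dev_\rho(h_\sigma(E)).
\end{equation}
If $f(E)\le h_\sigma(E)$, this is immediate from~\eqref{eq:vc}. Otherwise we need $s(E)=0$. That is clear when $h_\sigma(E)\le\alpha/\rho$, and in the remaining case it follows from~\eqref{eq:vc} because $x-\dev_\rho(x)$ increases for $x\ge\alpha/\rho$.

For light $Q$, let $s(Q)$ be the maximum, over dyadic $\rho\in[\tau,1]$ and $\rho$-directions $u$, of the sum of $s(E)$ over the $(\rho,u)$-probes of $Q$. For heavy $Q$, let $s(Q)=0$. The \emph{exact score} of $\sigma$ is
\[
s(\sigma)=\sum_{Q\text{ heavy}}\fhat(Q)+\sum_Qs(Q).
\]
Since $s(Q)\le h_\sigma(Q)=\fhat(Q)$, we have $s(\sigma)\le p$. The algorithm computes an estimate $\score(\sigma)$. It replaces the second sum by $\tau^{-d}$ times the average of $s(Q)$ over $\lceil C\tau^{-2}\log n\rceil$ independent, uniformly random cells.

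\begin{lemma}\label{lem:time}
We can compute $h_\sigma$ and $\score(\sigma)$ in time $\Ot(N+1)$. We always have $\score(\sigma)\le(M+1)p$. With probability at least $1-n^{-5}$,
\begin{equation}\label{eq:score}
\tfrac12s(\sigma)-\Ot(\psi(\sigma))\le\score(\sigma)\le2s(\sigma)+\Ot(\psi(\sigma)).
\end{equation}
\end{lemma}
\begin{proof}
Locating the samples in the mesh and fitting take time $\Ot(N)$. A light cell contains $O(M\tau^{-4})$ samples. By~\eqref{eq:vc}, $\Ot(\rho\tau^{-4})$ of them are among the first $\lceil\rho n\rceil$. So one pair $(\rho,u)$ costs $\Ot(\rho\tau^{-4}+1/\rho)=\Ot(\rho\tau^{-4})$. All pairs together cost $\sum_\rho\Ot(\rho^{2-d}\tau^{-4})=\Ot(\tau^{-d-2})$. Over the sampled cells, the total is $\Ot(\tau^{-d-4})=\Ot(N)$.

The variables $\tau^{-d}s(Q)$ lie in $[0,Mp]$. This gives the deterministic bound, and a Chernoff bound gives~\eqref{eq:score} with additive term $Mp\tau^2$.
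\end{proof}

\begin{definition}
A simplex $\sigma$ is \emph{tame} if, in its standard coordinates, each $f_i$ either vanishes on $\sigma$ or agrees on $\sigma$ with $e^{-\varphi}$, for a convex $\varphi:\R^d\to\R$ with all subgradients in $[-G,G]^d$.
\end{definition}

The next two lemmas describe what the score measures. The first says that tame simplices have small error and small score. The second says that a small score certifies a small error on any simplex. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:tame}
If $\sigma$ is tame and $M\ge(CG)^d$, then
\[
\|h_\sigma-f\|_{1,\sigma}\le5\eta(\sigma)+\Ot(\psi(\sigma))\qquad\text{and}\qquad s(\sigma)=O(\eta(\sigma))+\Ot(\psi(\sigma)).
\]
\end{lemma}

\begin{lemma}\label{lem:sound}
Every simplex $\sigma$ satisfies $\|h_\sigma-f\|_{1,\sigma}\le5\eta(\sigma)+O(\Lambda)\,s(\sigma)+\Ot(\psi(\sigma))$.
\end{lemma}

\subsection{The Greedy Splitting Algorithm}\label{sec:split}

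A call of the recursion receives a simplex $\Omega$ and its samples. From now on, $N=N(\Omega)$ and $p=N/n$. Let $r$ be a small dyadic number.

\paragraph{Boxes}
Draw a set $Y$ of $\lceil Cr^{-2}\log n\rceil$ points at random from the samples of $\Omega$. The class $\mathcal C$ has $n^{O(1)}$ traces on the samples. So, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:net}
\text{every set in $\mathcal C$ that contains at least $r^2N$ samples of $\Omega$ meets $Y$.}
\end{equation}
Each affinely independent tuple $y_0,\dots,y_d\in Y$ defines a \emph{box}
\[
B=\Big\{y_0+\sum_{l=1}^dt_l(y_l-y_0):\ |t_l|\le\Lambda^{6d}\Big\}.
\]
Identify $B$ with $[0,1]^d$. Its \emph{grid hyperplanes} are $x_j=t$ for $t\in r\Z\cap[0,1]$. Its \emph{fine hyperplanes} are $u=t$ for $r$-directions $u$ and $t\in r^2\Z\cap[-d,d]$. Every grid hyperplane is also fine.

\paragraph{Atoms}
Let $V$ be the vertex set of the arrangement, inside $\Omega$, of the fine hyperplanes of all boxes. A \emph{candidate} is a simplex with vertices in $V$. The \emph{atoms} are the simplices of a triangulation of the arrangement, inside $\Omega$, of all hyperplanes spanned by $V$. There are $\Ot(1)$ boxes, candidates and atoms. Each candidate is a union of atoms, and no fine hyperplane cuts an atom. The score of a union of atoms is the sum of their scores.

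\begin{definition}
A \emph{pattern} is either a single candidate, or a union of candidates obtained by fixing a box and choosing at most one candidate inside each cell of the arrangement of its grid hyperplanes. The empty set is also a pattern.
\end{definition}

The singularities of $f^*$ can be covered by a few patterns that carry little mass other than noise. We prove this in Appendix~\ref{app}.

\begin{lemma}\label{lem:cover}
There is a constant $c_0$, depending only on $d$, with the following property. Suppose that $r\le\Lambda^{-c_0}$, $G=dL/r^2$, $\alpha\le r^2p$, and~\eqref{eq:net} holds. Then there are disjoint candidates, which can be grouped into at most $\Lambda^{d+2}$ patterns, whose union $U^*$ satisfies:
\begin{enumerate}
\item[(i)] every atom outside $U^*$ is tame;
\item[(ii)] $\int_{U^*}\min(f,f^*)\le\Lambda^{c_0}r^2p+\eta(\Omega)/\Lambda^2$.
\end{enumerate}
\end{lemma}

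Algorithm~\ref{alg} does not know $U^*$. It greedily builds a set $S$ out of patterns with high score and few new samples, and then recurses inside $S$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{Split}{$\Omega$}
\If{$N(\Omega)<N_0$} \Return the constant function on $\Omega$ with mass $\fhat(\Omega)$
\EndIf
\State Draw $Y$, and construct the boxes, candidates and atoms.
\State Compute $h_\sigma$ and $\score(\sigma)$ for every atom $\sigma$. Let $S=\emptyset$.
\While{$\score(\Omega\setminus S)>1/n$}
\State Among patterns $U$ with $N(U\setminus S)\le5\Lambda^{c_0}r^2N(\Omega)$, maximize $\score(U\setminus S)$.\label{line:best}
\If{$\score(U\setminus S)\le\Lambda^{-d-5}\,\score(\Omega\setminus S)$} \textbf{break}
\EndIf
\State $S\gets S\cup U$
\EndWhile
\State Partition $S$ into simplices as in Lemma~\ref{lem:children}; these are the \emph{children} of $\Omega$.
\State \Return $h_\sigma$ on each atom $\sigma$ outside $S$, and \Call{Split}{$\Omega'$} on each child $\Omega'$
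\EndFunction
\end{algorithmic}
\caption{Greedy splitting guided by sampled scores}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:children}
There is a constant $c_1\ge c_0$ such that, if $r\le\Lambda^{-c_1}$, then $S$ can be partitioned in time $\Ot(1)$ into $\Ot(1)$ simplices $\Omega'$ with
\begin{equation}\label{eq:contract}
\sum_{\Omega'}N(\Omega')^{1-\kappa}\le\tfrac12N^{1-\kappa}\qquad\text{and}\qquad\sum_{\Omega'}N(\Omega')\le\tfrac12N .
\end{equation}
\end{lemma}
\begin{proof}
The remaining score starts at no more than $M+1\le n$. Each chosen pattern multiplies it by at most $1-\Lambda^{-d-5}$. So at most $J=\Lambda^{d+7}$ patterns are chosen.

Triangulate the arrangement in $\Omega$ of their $O(J/r)$ grid hyperplanes. Each resulting simplex overlaps at most one candidate of each pattern. Cut it by the $O(J)$ facet hyperplanes of these candidates, triangulate again, and keep the simplices that lie in $S$. By Fact~\ref{fact:tri}, we get $O(J^{2d}r^{-d})$ children.

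The children hold at most $5J\Lambda^{c_0}r^2N$ samples in total. By H\"older's inequality and the identity $2(1-\kappa)-d\kappa=2\kappa$,
\[
\sum_{\Omega'}N(\Omega')^{1-\kappa}\le O(J^{2d}r^{-d})^{\kappa}\,(5J\Lambda^{c_0}r^2N)^{1-\kappa}
\le O(J^{2d}\Lambda^{c_0})\,r^{2\kappa}N^{1-\kappa}.
\]
Neither $J$ nor $c_0$ depends on $r$. So both inequalities hold when $c_1$ is large enough.
\end{proof}

\paragraph{Choice of Parameters}
Let $r$ be the largest dyadic number not exceeding $\Lambda^{-c_1}$. Set $G=dL/r^2$ and $M=(CG)^d$. By~\eqref{eq:vc}, every union $A$ of atoms has $|\fhat(A)-f(A)|=\Ot(\sqrt N/n)$. Hence we can choose $N_0=\Ot(1)$ so that $N\ge N_0$ implies
\begin{equation}\label{eq:unions}
\alpha\le r^2p\qquad\text{and}\qquad|\fhat(A)-f(A)|\le\min\{r^2p,\ \Ot(\psi(\Omega))\}.
\end{equation}

\subsection{Putting Everything Together}

We first bound the error on the region that a call does not pass to its children. The main term involves only the noise in that region, so it is not charged again at deeper levels.

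\begin{lemma}\label{lem:node}
Consider a call with $N\ge N_0$ in which~\eqref{eq:net} holds and~\eqref{eq:score} holds for every atom. Its output $h$ satisfies
\[
\|h-f\|_{1,\Omega\setminus S}\le5\eta(\Omega\setminus S)+O(\eta(\Omega)/\Lambda^2)+\Ot(\psi(\Omega)).
\]
\end{lemma}
\begin{proof}
Write $\psi=\psi(\Omega)$, $\nu=\min(f,f^*)$ and $\Phi=\Lambda^{c_0}r^2p$. There are $\Ot(1)$ atoms, so their terms $\Ot(\psi(\sigma))$ sum to $\Ot(\psi)$.

Consider the candidates $W$ given by Lemma~\ref{lem:cover}. If $\eta(\Omega)/\Lambda^2>\Phi$, discard them all. Otherwise, keep those with $f(W\setminus S)\le2\nu(W\setminus S)$ and discard the rest. Partition $\Omega\setminus S$ into three unions of atoms: $A_0$ lies outside $U^*$, $A_1$ lies in discarded candidates, and $A_2$ lies in kept candidates.

\paragraph{Error on $A_0$}
These atoms are tame. By Lemma~\ref{lem:tame}, the error is at most $5\eta(A_0)+\Ot(\psi)$, and $\score(A_0)=O(\eta(\Omega))+\Ot(\psi)$.

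\paragraph{Error on $A_1$}
We have $f(A_1)\le\nu(A_1)+\eta(A_1)$. In the first case above, $\nu(A_1)\le2\eta(\Omega)/\Lambda^2$. In the second, $\nu(A_1)\le f(A_1)/2$. Either way,
\[
f(A_1)\le2\eta(A_1)+2\eta(\Omega)/\Lambda^2 .
\]
By~\eqref{eq:unions}, the error is at most $\fhat(A_1)+f(A_1)\le4\eta(A_1)+4\eta(\Omega)/\Lambda^2+\Ot(\psi)$. Since $s(\sigma)\le\fhat(\sigma)$, we also have $\score(A_1)=O(\eta(\Omega))+\Ot(\psi)$.

\paragraph{Error on $A_2$}
Lemma~\ref{lem:cover}(ii) gives $f(A_2)\le4\Phi$, so $\fhat(A_2)\le5\Phi$. The kept candidates therefore form at most $\Lambda^{d+2}$ patterns, each feasible in Line~\ref{line:best} for the final $S$. Since the loop has ended,
\[
\score(A_2)\le\Lambda^{-3}\big(\score(A_0)+\score(A_1)+\score(A_2)\big)+1/n .
\]
Thus $\score(A_2)=O(\eta(\Omega)/\Lambda^3)+\Ot(\psi)$. By~\eqref{eq:score} and Lemma~\ref{lem:sound}, the error is at most $5\eta(A_2)+O(\eta(\Omega)/\Lambda^2)+\Ot(\psi)$.

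\medskip\noindent
Adding the three bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{Split} on any simplex that contains all the samples, and set $h=0$ outside it. By~\eqref{eq:vc}, $f$ has mass $O(\alpha)$ outside this simplex. Every fit is nonnegative and preserves empirical mass, so $h$ is a density.

By~\eqref{eq:contract}, the recursion has depth $O(\log n)$. Summing over the calls with $N(\Omega)\ge N_0$, we also get
\[
\sum_\Omega N(\Omega)\le2n\qquad\text{and}\qquad\sum_\Omega\psi(\Omega)=O(n^{-\kappa}).
\]

For a fixed box, Line~\ref{line:best} is a multiple-choice knapsack problem. It has $\Ot(1)$ options in total and an integer capacity of at most $N$, so dynamic programming solves it in time $\Ot(N)$. Together with Lemma~\ref{lem:time}, this shows that one call takes time $\Ot(N)$, apart from its recursive calls. The total time is $\Ot(n)$.

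There are $\Ot(n)$ atoms in all. So~\eqref{eq:vc} and every instance of~\eqref{eq:score} and~\eqref{eq:net} hold together with probability at least $1-1/n$. On this event, we sum Lemma~\ref{lem:node} over the calls. The regions $\Omega\setminus S$ are disjoint, and so are the simplices $\Omega$ at any one depth. A child with fewer than $N_0$ samples has error at most $3N_0/n+3\alpha=\Ot(1/n)$, which we add to the term $\Ot(\psi(\Omega))$ of its parent. We conclude that
\[
\|h-f\|_1\le\Big(5+O\Big(\frac{\log n}{\Lambda^2}\Big)\Big)\eta(\R^d)+\Ot(n^{-\kappa})\le6\cdot\OPT_k+\Ot(n^{-\kappa}).\qedhere
\]
\end{proof}

\appendix
\section{Omitted Proofs from Section~\ref{sec:main}}\label{app}

\subsection{Convex Functions on Grids}

For dyadic $\lambda$, a \emph{$\lambda$-cube} is a cube of the grid of side $\lambda$ in the unit cube. We say that a convex function on $\R^q$ has \emph{slope at most $G$} if its subgradients lie in $[-G,G]^q$. If a convex function has such a subgradient at every point of a convex set, it extends from that set to $\R^q$ with slope at most $G$: take the supremum of these supporting affine functions.

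The following standard estimate says that convex functions are close to affine on an average cube.

\begin{lemma}\label{lem:beta}
Let $q\le d$, and let $\varphi:\R^q\to\R$ be convex with slope at most $G$. Let $\Gamma\ge1$ be an integer. For each $\lambda$-cube $R$, let $a_R$ support $\varphi$ at the center of $R$. Then
\[
\sum_R\sup_{\Gamma R}(\varphi-a_R)=O(\Gamma^2G\lambda^{2-q}).
\]
\end{lemma}
\begin{proof}
Let $t=q\Gamma\lambda$, and let $x$ be the center of $R$. The cube $\Gamma R$ lies in the convex hull of the points $x\pm te_j$. The function $\varphi-a_R$ is convex and nonnegative, so its supremum on $\Gamma R$ is at most
\[
\sum_j\big(\varphi(x+te_j)+\varphi(x-te_j)-2\varphi(x)\big).
\]
Along a line of centers parallel to $e_j$, the $j$th terms telescope. At most $2q\Gamma$ first differences remain, each of size at most $Gt$. There are $\lambda^{1-q}$ such lines for each $j$.
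\end{proof}

\begin{corollary}\label{cor:exp}
Let $F=\sum_ie^{-\varphi_i}$ have at most $k$ terms, where each $\varphi_i:\R^d\to\R$ is convex with slope at most $G$, and $G\ge1$. Let $\lambda\le1/(dG)$. Then on each $\lambda$-cube $R$ there is an affine $a\ge0$ with $\sup_R|F-a|\le\delta_R\inf_RF$, where $\sum_R\delta_R\lambda^d=O(kG^2\lambda^2)$.
\end{corollary}
\begin{proof}
Let $x$ be the center of $R$, and let $w_i$ be a subgradient of $\varphi_i$ at $x$. Take
\[
a(y)=\sum_ie^{-\varphi_i(x)}\big(1-w_i\cdot(y-x)\big).
\]
On $R$, both $|\varphi_i(y)-\varphi_i(x)|$ and $|w_i\cdot(y-x)|$ are at most $dG\lambda/2\le1/2$. Hence $a\ge0$. Expanding the exponential, we may take $\delta_R=O(G^2\lambda^2+\sum_i\beta_i)$, where $\beta_i$ is the largest gap on $R$ between $\varphi_i$ and its supporting function at $x$. Now apply Lemma~\ref{lem:beta}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tame}}

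\begin{proof}
Write $p=\fhat(\sigma)$ and $\psi=\psi(\sigma)$. Suppose first that $f^*(\sigma)\ge4p$. Then $\eta(\sigma)\ge f^*(\sigma)-f(\sigma)\ge2p-3\alpha$. The error is at most $p+f(\sigma)\le3p+3\alpha$, and $s(\sigma)\le p$. Both claims follow.

Now suppose that $f^*(\sigma)<4p$, and use standard coordinates. For $x\in\sigma$, we have $f^*\ge f^*(x)/e$ on the simplex $x+(\sigma-x)/(dG)$, which lies in $\sigma$. Hence $\sup_\sigma f^*=O(G^dp)$.

There are affine functions $a_Q\ge0$ with $\sum_Q\|f^*-a_Q\|_{1,Q}=\Ot(p\tau^2)$. If $\tau\le1/(dG)$, they come from Corollary~\ref{cor:exp}, and otherwise $a_Q=0$ will do. Lemma~\ref{lem:fit} and~\eqref{eq:psi} then give
\[
\|h_\sigma-f\|_{1,\sigma}\le5\sum_Q\|f-a_Q\|_{1,Q}+\Ot(\psi)\le5\eta(\sigma)+\Ot(\psi).
\]

By~\eqref{eq:probe}, $\sum_Qs(Q)\le\|h_\sigma-f\|_{1,\sigma}$. If $Q$ is heavy, the choice of $M$ gives $f^*(Q)\le\fhat(Q)/4$. Since $\fhat(Q)\le2f^*(Q)+2\eta(Q)+2\alpha$, we get $\fhat(Q)\le4\eta(Q)+4\alpha$. Summing and using $\alpha\tau^{-d}=\Ot(\psi)$ proves the bound on $s(\sigma)$.
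\end{proof}

\subsection{Plates that Avoid Convex Surfaces}

Write $x_{-j}$ for $x$ with its $j$th coordinate removed. A \emph{sheet} with axis $j$ is a function
\[
D(x)=g(x_{-j})\pm x_j,
\]
where $g:\R^{d-1}\to\R$ is convex with slope at most $1$. Sheets are convex and $1$-Lipschitz for the $\ell_1$-norm.

Every convex body $K$ is the set on which $2d$ sheets are all nonpositive. Indeed, for each axis $j$ and each sign, take
\[
D(x)=\max\Big\{w\cdot x-\max_{y\in K}w\cdot y:\ w\in[-1,1]^d,\ w_j=\pm1\Big\}.
\]
We call these the sheets of $K$.

For a $\rho$-cube $R$, the \emph{column} of $R$ with axis $j$ is $\{x:x_{-j}\in R_{-j}\}$. If $D$ is a sheet with axis $j$, then the set $\{|D|\le t\}$ has volume $2t\rho^{d-1}$ in this column. For a $\rho$-direction $u$ with axis $j$, the \emph{$(R,u)$-plates} are the intersections of this column with the slabs $\{t\rho^2\le u\le(t+1)\rho^2\}$, $t\in\Z$.

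The next lemma says that a plate parallel to the nearest sheet stays away from all the sheets, unless it is very close to one of them.

\begin{lemma}\label{lem:plates}
Let $D_1,\dots,D_m$ be sheets, let $0<\gamma\le1/4$, and let $\rho$ be dyadic. To each $\rho$-cube $R$ we can assign a number $b_\rho(R)\ge0$ and $\rho$-directions $u(R,1),\dots,u(R,m)$, where $u(R,i)$ has the axis of $D_i$, so that:
\begin{enumerate}
\item[(i)] $\sum_Rb_\rho(R)\rho^{d-1}\le(m/\gamma)^{O(1)}\rho^2$.
\item[(ii)] Suppose that $x\in R$, $\min_l|D_l(x)|\ge b_\rho(R)$, and $|D_i(x)|\le2\min_l|D_l(x)|$. Let $P$ be an $(R,u(R,i))$-plate containing $x$. Then
\[
|D_l(y)-D_l(x)|\le\gamma|D_l(x)|\qquad\text{for all }y\in3P\text{ and all }l .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Write $D_i(x)=g_i(x')+\varsigma x_j$, where $x'=x_{-j}$ and $\varsigma=\pm1$. Let $\pi(x)=x-\varsigma D_i(x)e_j$ be the projection of $x$ onto $\{D_i=0\}$. It depends only on $x'$, so we may define $H_{il}(x')=D_l(\pi(x))$.

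List the $j$th coordinate last. The map $(x',t)\mapsto D_l(x',-\varsigma t)+t$ is convex and nondecreasing in $t$. Substituting $t=g_i(x')$ shows that $H_{il}+g_i$ is convex. Therefore $H_{il}$ and
\[
|H_{il}|=2\max(H_{il}+g_i,\ g_i)-(H_{il}+2g_i)
\]
are both differences of convex functions of slope $O(1)$.

Let $\Gamma=\lceil100d/\gamma\rceil$. Lemma~\ref{lem:beta} in dimension $d-1$ gives affine approximations on $\Gamma R_{-j}$ to $g_i$, to every $H_{il}$, and to every $|H_{il}|$. Let $\beta_i(R)$ be $\rho^2$ plus the sum of their uniform errors. It depends only on the column of $R$, and its sum over columns is $O(m\Gamma^2\rho^{3-d})$.

Let $v$ be the gradient of the approximation to $g_i$, rounded to $(\rho\Z\cap[-1,1])^{d-1}$. Define $u(R,i)=x_j+\varsigma v\cdot x'$. Say that $i$ is \emph{near} $R$ if $|D_i|\le8d\rho/\gamma$ somewhere on $R$, and set
\[
b_\rho(R)=\frac C\gamma\sum_{i\text{ near }R}\beta_i(R).
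\]
In each of its columns, $i$ is near $O(1/\gamma)$ cubes. This proves (i).

\emph{Proof of (ii).} For $y\in3P$, we have $\|y'-x'\|_\infty\le2\rho$ and $\|y-x\|_1\le4d\rho$. So the claim holds if $|D_l(x)|\ge4d\rho/\gamma$. Otherwise, both $l$ and $i$ are near $R$, and the points $x,y,\pi(x),\pi(y)$ all lie in $\Gamma R$. Put $\beta=\beta_i(R)+\beta_l(R)$, so that $\beta\le(2\gamma/C)|D_l(x)|$.

By the choice of $u(R,i)$, we have $|D_i(y)-D_i(x)|=O(\beta)$. Hence the vectors $y-x$ and $\pi(y)-\pi(x)$ differ by $O(\beta)$. On $\Gamma R$, the sheet $D_l$ is within $\beta$ of an affine function of slope at most $1$. It follows that
\begin{equation}\label{eq:transfer}
|D_l(y)-D_l(x)|\le|H_{il}(y')-H_{il}(x')|+O(\beta).
\end{equation}

Let $a$ be the affine approximation to $H_{il}$. Since $|H_{il}|$ is within $\beta$ of an affine function on $\Gamma R_{-j}$, the function $|a|$ is within $2\beta$ of one. Let $t=6/\gamma$ and $w=y'-x'$. The points $x'\pm tw$ lie in $\Gamma R_{-j}$, so
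\[
2t\,|a(y')-a(x')|\le|a(x'+tw)|+|a(x'-tw)|\le2|a(x')|+8\beta .
\]
Also, $|a(x')|\le|D_l(x)|+|D_i(x)|+\beta\le3|D_l(x)|+\beta$. So the right side of~\eqref{eq:transfer} is at most $(\gamma/2)|D_l(x)|+O(\beta)$. For $C$ large enough, this is at most $\gamma|D_l(x)|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}

\begin{proof}
Write $h=h_\sigma$, $p=\fhat(\sigma)$ and $\psi=\psi(\sigma)$. If $N(\sigma)=0$ or $dL\tau>1$, the error is at most $3p+3\alpha=\Ot(\psi)$. Otherwise, let $\rho_0$ be the least dyadic number that is at least $dL\tau$.

We use standard coordinates. On light cells, $h\le\bar h:=(d+1)!\,Mp$, because a nonnegative affine function on a simplex is at most $d+1$ times its mean. Let $\Delta=\|h-f^*\|_{1,\sigma}$. Since $h(\sigma)=\fhat(\sigma)$,
\begin{equation}\label{eq:deficit}
\Delta=2\int_\sigma(h-f^*)_++f^*(\sigma)-h(\sigma)\le2\int_\sigma(h-f^*)_++\eta(\sigma)+\Ot(\psi).
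\end{equation}
We will cover most of this integral by disjoint slices on which $f^*$ is nearly affine. Disjointness ensures that the noise is counted only once.

\paragraph{Assigning a slice to each point}
Let $D_1,\dots,D_m$, with $m\le2dk$, be the sheets of the bodies $K_i$. Apply Lemma~\ref{lem:plates} with $\gamma=1/(128m)$ at every dyadic $\rho\in[\rho_0,1]$. Write $b_\rho(x)$ for $b_\rho(R)$, where $x\in R$. We ignore the null set of points at which a sheet vanishes or which lie on a boundary of a mesh cell or slice.

For a parameter $\omega\in[0,1)$, round each $|D_l(x)|$ down to a number $z_l(x)\in2^{\Z+\omega}$. Call the vector $(z_l(x))_l$ the \emph{label} of $x$. Let $z(x)$ be its least entry, first attained at index $i(x)$.

Let $\rho(x)$ be the largest dyadic $\rho\in[\rho_0,1]$ with $z(x)\ge b_\rho(x)$. If there is none, call $x$ \emph{exceptional}. Exceptional points have $\min_l|D_l(x)|<2b_{\rho_0}(x)$. By Lemma~\ref{lem:plates}(i), their volume is $\Ot(\rho_0^2)=\Ot(\tau^2)$.

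For any other $x$, let $R$ be the $\rho(x)$-cube containing it, and let $u(x)=u(R,i(x))$. Let $P(x)$ be the $(R,u(x))$-plate containing $x$, and let $T(x)\subseteq P(x)$ be the $(\rho(x),u(x))$-slice containing $x$. Lemma~\ref{lem:plates}(ii) applies to $x$ and $P(x)$. Within one mesh cell, the pair $(\rho(x),u(x))$ is determined by the label, and it takes $O(m\log n)=O(\Lambda)$ values.

\paragraph{Making the slices disjoint}
Call $x$ \emph{stable} if no interval $[(1-\gamma)|D_l(x)|,(1+\gamma)|D_l(x)|]$ meets $2^{\Z+\omega}$. For uniformly random $\omega$, a fixed $x$ is unstable with probability at most $4m\gamma=1/32$. Fix $\omega$ so that unstable points contribute at most $\Delta/32$ to $\int_\sigma(h-f^*)_+$.

Let $\mathcal T$ be the set of slices $T(x)$ for which $x$ is stable, is not exceptional, lies in a light cell, and has $f^*(x)<h(x)$. By Lemma~\ref{lem:plates}(ii), the label is constant on each such slice. Two overlapping slices in $\mathcal T$ thus have the same mesh cell and the same label, so they coincide. We obtain
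\begin{equation}\label{eq:reduce}
\int_\sigma(h-f^*)_+\le\sum_{Q\text{ heavy}}\fhat(Q)+\frac\Delta{32}+\Ot(\bar h\tau^2)+\sum_{T\in\mathcal T}\int_T(h-f^*)_+ .
\end{equation}

\paragraph{Volume of the plates}
We claim that the plates $P(x)$ with $\rho(x)=\rho$ have total volume $\Ot(\rho^2)$. For $\rho=1$, there are $O(m)$ of them, each of volume $1$. For $\rho<1$, maximality of $\rho(x)$ gives $z(x)<b_{2\rho}(x)$. Hence $|D_{i(x)}|\le4b_{2\rho}(x)$ on $P(x)$. The plates for a fixed cube $R$ and index $i$ are disjoint and lie in one column. Their total volume is therefore at most $8\rho^{d-1}$ times the value of $b_{2\rho}$ on $R$. Summing over $R$ and $i$ with Lemma~\ref{lem:plates}(i) proves the claim.

\paragraph{Approximation error}
Fix one such plate $P$, at scale $\rho$. No sheet vanishes on $3P$, so each $K_i$ either contains $3P$ or is disjoint from it. Identify $P$ with the unit cube. In the first case, $-\log f_i$ has oscillation at most $L$ on $3P$, and so its subgradients on $P$ lie in $[-L,L]^d$.

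Apply Corollary~\ref{cor:exp} with $\lambda=\tau/\rho\le1/(dL)$. Each slice $T\in\mathcal T$ belonging to $P$ lies in one $\lambda$-cube of $P$, and it contains a point where $f^*\le\bar h$. We get affine functions $a_T$ whose errors $\|f^*-a_T\|_{1,T}$ sum, over these slices, to $\Ot(\bar h\tau^2\rho^{-2})\vol(P)$. Summing over plates and scales,
\begin{equation}\label{eq:bias}
\sum_{T\in\mathcal T}\|f^*-a_T\|_{1,T}=\Ot(\bar h\tau^2)=\Ot(\psi).
\end{equation}

\paragraph{Sampling error}
In the coordinates of $\sigma$, a $\lambda$-cube of $P$ has volume $\tau^d\rho$ and meets $O(1)$ mesh cells. So $\mathcal T$ has $\Ot(\rho\tau^{-d})$ slices at scale $\rho$, each with $O(1)$ probes. Each such probe $E$ has $h(E)\le\bar h\tau^d\rho$. By~\eqref{eq:psi},
\[
\dev_\rho(h(E))\le\sqrt{\alpha\bar h\tau^d}+\alpha/\tau=\Ot(p\tau^{d+2}).
\]
Over all probes of all slices in $\mathcal T$, these terms sum to $\Ot(\psi)$.

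\paragraph{Conclusion}
Let $T\in\mathcal T$. Apply~\eqref{eq:parts} to the affine function $h-a_T$ on each simplex in the triangulation of $T$. With $E$ running over the probes of $T$, we get
\[
\int_T(h-f^*)_+\le\sum_E\big(h(E)-f(E)\big)_++\eta(T)+\tfrac1{32}\|h-f^*\|_{1,T}+3\|f^*-a_T\|_{1,T}.
\]
Now apply~\eqref{eq:probe} and sum over $\mathcal T$. A mesh cell $Q$ uses only $O(\Lambda)$ pairs $(\rho,u)$, so the values $s(E)$ within it sum to $O(\Lambda)s(Q)$. With~\eqref{eq:reduce} and~\eqref{eq:bias}, this yields
\[
\int_\sigma(h-f^*)_+\le\frac\Delta{16}+\eta(\sigma)+O(\Lambda)s(\sigma)+\Ot(\psi).
\]
Substituting into~\eqref{eq:deficit} gives $\frac78\Delta\le3\eta(\sigma)+O(\Lambda)s(\sigma)+\Ot(\psi)$. The lemma follows, since $\|h-f\|_{1,\sigma}\le\Delta+\eta(\sigma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
In this proof, the exponents in $\Lambda^{O(1)}$ do not depend on $r$.

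\paragraph{Finding boxes}
Fix $i$ with $f_i(\Omega)>0$. The restriction of $f_i$ to $\Omega$ is log-concave, so we can choose coordinates in which its normalization is isotropic. Let $\theta=\Lambda^{-4}$ and $Z=[-C\log n,C\log n]^d$. By Fact~\ref{fact:env}, the normalized density is $O(1)$. It has mass at most $1/n$ outside $Z$, and mass $O(\theta)$ within distance $\theta$ of any hyperplane.

Pick points of $Y\cap Z$ one at a time, each at distance at least $\theta$ from the affine hull of the earlier ones, for as long as possible. Call $i$ \emph{caught} if we obtain $d+1$ points. Their edge vectors then have determinant at least $\theta^d$ in absolute value, and length $O(\log n)$. By Cramer's rule, the box $B_i$ they define contains $Z$. Its volume is $\Lambda^{O(1)}$. In affinely invariant form,
\begin{equation}\label{eq:caught}
f_i(\Omega\setminus B_i)\le\frac{f_i(\Omega)}n,\qquad\text{and}\qquad f_i\le\Lambda^{O(1)}\frac{f_i(\Omega)}{\vol(B_i)}\ \text{ on }\Omega .
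\end{equation}

If $i$ is not caught, then $Y\cap Z$ lies in a slab of width $2\theta$. The two portions of $\Omega\cap Z$ outside this slab belong to $\mathcal C$ and miss $Y$. By~\eqref{eq:net}, \eqref{eq:vc} and $\alpha\le r^2p$, their $f$-mass is $O(r^2p)$. So $\mu_i=\int_\Omega\min(f,f_i)$ satisfies $\mu_i\le O(r^2p)+O(\theta)f_i(\Omega)$. Since $f_i\le f^*$, we also have $f_i(\Omega)\le\mu_i+\eta(\Omega)$. Therefore
\begin{equation}\label{eq:missed}
\mu_i=O\big(r^2p+\theta\,\eta(\Omega)\big).
\end{equation}

\paragraph{Constructing $U^*$}
Order the boxes of the caught components by increasing volume. Let $\Omega_i$ be the set of points of $\Omega$ that lie in $B_i$ and in no earlier box. Let $\Omega_0$ be the set of points of $\Omega$ in none of these boxes.

In the coordinates where $B_i=[0,1]^d$, form the sheets of all the bodies $K_j$. Consider one sheet $D$ and one of its columns of side $r$. Approximate the convex part of $D$ as in Lemma~\ref{lem:beta}, with error $\beta$, and round the gradient to multiples of $r$. Within $B_i$ and this column, the set $\{|D|\le r^2\}$ then lies between two parallel fine hyperplanes at distance $O(\beta+r^2)$. By Lemma~\ref{lem:beta}, the regions between these pairs of hyperplanes, over all sheets and columns, fill an $O(kr^2)$ fraction of $B_i$. Let $U_i$ be the portion of their union that lies in $\Omega_i$, and set
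\[
U^*=\Omega_0\cup\bigcup_{i\text{ caught}}U_i .
\]

Inside one grid cube of $B_i$, the set $U_i$ is a union of cells of an arrangement of $O(k)$ fine hyperplanes in $\Omega$. By Fact~\ref{fact:tri}, it splits into $O(k^d)$ candidates. Hence $U_i$ is a union of $O(k^d)$ patterns. Similarly, $\Omega_0$ splits into $O(k^d)$ candidates. In total we use $O(k^{d+1})\le\Lambda^{d+2}$ patterns.

\paragraph{Proof of (i)}
An atom $\sigma$ outside $U^*$ lies in some $\Omega_i$ with $i$ caught. In the coordinates of $B_i$, every sheet satisfies $|D|\ge r^2$ on $\sigma$, and so has constant sign there. Fix $j$. If some sheet of $K_j$ is positive on $\sigma$, then $f_j$ vanishes on $\sigma$. Otherwise, $K_j$ contains the $\ell_\infty$-neighborhood of $\sigma$ of radius $r^2/d$. The subgradients of $-\log f_j$ on $\sigma$ then have $\ell_1$-norm at most $dL/r^2=G$. The edges of $\sigma$ have $\ell_\infty$-length at most $1$. So, in the standard coordinates of $\sigma$, these subgradients lie in $[-G,G]^d$, and $\sigma$ is tame.

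\paragraph{Proof of (ii)}
Let $j$ be caught. The set $U^*\cap B_j$ is covered by sets $U_i$ with $\vol(B_i)\le\vol(B_j)$, so its volume is $O(k^2r^2)\vol(B_j)$. By~\eqref{eq:caught} and $1/n\le r^2$, we get $f_j(U^*)\le\Lambda^{O(1)}r^2f_j(\Omega)$.

Next, $\min(f,f^*)\le\sum_j\min(f,f_j)$ and $f^*(\Omega)\le O(p)+\eta(\Omega)$. Using~\eqref{eq:missed} for the components that are not caught,
\[
\int_{U^*}\min(f,f^*)\le\Lambda^{O(1)}r^2\big(p+\eta(\Omega)\big)+O(k\theta)\,\eta(\Omega).
\]
Since $k\theta\le\Lambda^{-3}$ and $r\le\Lambda^{-c_0}$, this proves (ii) for a large enough constant $c_0$.
\end{proof}

\end{document}
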